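# GENERIC FAILURE OF A HYBRID CONJUGATE GRADIENT METHOD IN THE PLANE FOR CONSTANT STEPS ABOVE 1/L

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Koontse and Kaelo proposed a hybrid of the Fletcher–Reeves and Polak–Ribière–Polyak methods and stated that it converges with any line search. We study how much of this statement survives when no test is applied to the step. On convex functions that are bounded below and have an $L$-Lipschitz gradient, every nonsummable sequence of steps in $(0,1/L]$ gives $\inf_k\|g_k\|=0$. Above $1/L$, failure is typical in the following sense. Give the $m$-strongly convex functions on $\mathbb R^2$ with $L$-Lipschitz gradient, $0<m<L$, the topology of locally uniform convergence. For each constant step $\alpha>1/L$, the pairs (function, starting point) on which the method succeeds are nowhere dense. For a residual set of functions, the method fails from every nonoptimal starting point with every constant step $\alpha>1/m$. The ratio $L/m$ may be arbitrarily close to one.

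KEYWORDS: hybrid conjugate gradient, constant step length, generic nonconvergence.

AMS Subject Classification: 90C30, 90C25, 65K05

## 1. INTRODUCTION

A conjugate gradient (CG) method for the problem

$$\min\{f(x):x\in\mathbb R^n\} \tag{1.1}$$

computes $x_{k+1}=x_k+\alpha_kd_k$. The direction $d_k$ combines the gradient $g_k=\nabla f(x_k)$ with a multiple $\beta_kd_{k-1}$ of the previous direction. The Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) coefficients are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{1.2}$$

Koontse and Kaelo [7] combined them in a method with $g_k^Td_k=-\|g_k\|^2$ for all step lengths. Their Theorem 3.3 asserts convergence with any line search, but its proof uses the Wolfe conditions. Some restriction is needed, since even steepest descent can fail with summable steps or with steps of length $2/L$. The question is whether the steps that are safe for steepest descent are safe for the hybrid.

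For $0\le m<L$, let $\mathcal F_{m,L}$ be the class of functions $f$ such that $f-\frac m2\|x\|^2$ and $\frac L2\|x\|^2-f$ are convex. These are the $m$-strongly convex functions with $L$-Lipschitz gradient. We show that for $m>0$ and $n\ge2$, the constant steps that are safe on this class are exactly those in $(0,1/L]$. In the plane, longer steps fail generically.

For example, take $n=2$, $m=1$ and $L=1.01$. With step $0.99$ the hybrid always converges. With step $1.01$, steepest descent divides the distance to the minimizer by at least $49$ at each iteration. With that same step, on a generic function of the class, the hybrid converges from no starting point except the minimizer.

Section 2 recalls the algorithm and earlier work. Section 3 treats steps up to $1/L$, Section 4 contains the nonconvergence results, and Section 5 concludes.

## 2. THE ALGORITHM

Touati-Ahmed and Storey [13] and Gilbert and Nocedal [5] used $\beta_k^{FR}$ to truncate $\beta_k^{PRP}$. The coefficient of [7] also reflects negative values. It can be written as

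$$\beta_k^*=\min\{\beta_k^{FR},\max\{\beta_k^{PRP},-c\beta_k^{PRP}\}\},\qquad 0\le c\le\tfrac13. \tag{2.1}$$

The direction has the form used by Zhang, Zhou and Li [14] and by Cheng [2]:

$$d_k=-\theta_kg_k+\beta_k^*d_{k-1}=-g_k+\beta_k^*P_kd_{k-1},\qquad \theta_k=1+\beta_k^*\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{2.2}$$

Here $P_k$ is the orthogonal projection onto $g_k^\perp$.

**Algorithm 2.1.**

- **Step 1.** Given $x_0$, set $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.
- **Step 2.** Choose $\alpha_k>0$ and set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.
- **Step 3.** Increase $k$ by one, compute $d_k$ from (2.1) and (2.2), and return to Step 2.

A run *succeeds* if $\inf_k\|g_k\|=0$, which is the conclusion of [7, Theorem 3.3]. Otherwise it *fails*. All our results hold for every $c\in[0,1/3]$.

Put $\tau_k=\|d_k+g_k\|/\|g_k\|$. Two immediate consequences of (2.1) and (2.2) are

$$\tau_{k+1}\le\frac{\|g_{k+1}\|\,\|d_k\|}{\|g_k\|^2},\qquad\quad g_{k+1}^Tg_k\le0\ \Longrightarrow\ \beta_{k+1}^*=\beta_{k+1}^{FR}. \tag{2.3}$$

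The closest earlier work is that of Dai [3] on the classical, unprojected methods. He showed that PRP converges with constant steps up to $1/(4L)$, without convexity, and that FR can produce an uphill direction for any constant step. Nonconvergent runs on particular strongly convex functions are known for the heavy-ball method [6, 8]. They are also known for the DFP method, on functions with Hessian arbitrarily close to the identity [9]. Those constructions prescribe one orbit, in some cases together with a neighborhood of it. Ours controls all orbits entering an annulus and is stable under perturbation of the gradient, which leads to generic statements.

## 3. CONVERGENCE ANALYSIS

**Assumptions**

(i) $f\in\mathcal F_{0,L}$ is defined on $\mathbb R^n$ and is bounded below.

(ii) $0<\alpha_k\le1/L$ for all $k$. The steps may be chosen by any rule.

We bound $\tau_k$ by means of interpolation inequalities. Das Gupta, Freund, Sun and Taylor [4] used such inequalities to bound the FR and PRP directions under exact line search.

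**Lemma 3.1** (Taylor, Hendrickx and Glineur [12, Theorem 4]). *A finite family of triples $(x_i,g_i,f_i)$ consists of points, gradients and values of some function in $\mathcal F_{m,L}$ if and only if, for all $i,j$,*

$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac m2\|x_i-x_j\|^2+\frac{\|g_i-g_j-m(x_i-x_j)\|^2}{2(L-m)}. \tag{3.1}$$

The lemma extends to infinite families, because the functions matching one triple form a compact set by the Arzelà–Ascoli theorem.

**Lemma 3.2.** *Under Assumptions (i) and (ii), $\tau_k\le1/4$ whenever $g_k\neq0$.*

*Proof.* Scale so that $L=1$. Put $y_k=g_{k+1}-g_k$ and $S_k=y_k^T(\alpha_kd_k-y_k)$. Let $E_{i,j}\ge0$ be the left side minus the right side of (3.1), with $m=0$. Then

$$S_k=E_{k+1,k}+E_{k,k+1},\qquad E_{k+1,k-1}=E_{k+1,k}+E_{k,k-1}+y_{k-1}^T(\alpha_kd_k-y_k).$$

Hence

$$S_k\ge0,\qquad S_{k-1}+S_k+y_{k-1}^T(\alpha_kd_k-y_k)\ge0. \tag{3.2}$$

Write $v_k=g_k/\|g_k\|$ and $d_k=\|g_k\|(-v_k+\tau_ke_k)$. Here $e_k\perp v_k$ is a unit vector, or $e_k=0$ if $\tau_k=0$. For this proof only, define

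$$\rho_k=\frac{\|g_{k+1}\|}{\|g_k\|},\quad \xi_k=v_{k+1}^Tv_k,\quad \nu_k=v_{k+1}^Te_k,\quad W_k=\frac{\|P_{k+1}d_k\|}{\|g_k\|},$$

$$a_k=\rho_k-\xi_k,\qquad \omega_k=1-\nu_k^2,\qquad \sigma_k=\tau_k\nu_k-a_k.$$

We omit the index $k$ where no confusion can arise. Since $S\ge0$ gives $y^Td\ge\|y\|^2$, we have

$$\|g_k\|\|g_{k+1}\|\sigma=y^T(d-y)\ge S+(1-\alpha)\|y\|^2\ge0. \tag{3.3}$$

The definitions also give

$$\tau_{k+1}=\min\{\rho,\max\{a,-ca\}\}W,\qquad W^2=1+\tau^2-(\tau\nu-\xi)^2,\qquad W\le\sqrt{1-\xi^2}+\tau.$$

Suppose that $\tau_k\le1/4$ and $\tau_{k+1}>3/16$. If $a\le0$, then $\min\{\rho,(\xi-\rho)/3\}\le\xi/4$. This gives $\tau_{k+1}\le\xi W/4\le3/16$, a contradiction. Thus $a>0$ and $\tau_{k+1}\le(\tau\nu-\sigma)W$. Using $\xi^2+\nu^2\le1$, we obtain

$$0<a\le\tfrac14,\qquad \tfrac34<W\le\tfrac{\sqrt{17}}4,\qquad \nu>\tfrac3{\sqrt{17}},\qquad \rho\le\xi+\tau\nu\le\tfrac{\sqrt{17}}4. \tag{3.4}$$

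Let $\Phi_{k+1}=\tau_{k+1}+\sigma_k/8+\omega_k/48$. We prove by induction that for each $k$, either $\tau_k\le3/16$ or $\Phi_k\le1/4$. This implies the lemma. It holds for $k=0$ because $\tau_0=0$. Assume it up to $k$, and suppose that $\tau_{k+1}>3/16$.

If $\tau_k\le3/16$, then (3.4) gives $\Phi_{k+1}\le\tau W+1/48<1/4$.

Otherwise (3.4) holds at both $k-1$ and $k$. Mark quantities of index $k-1$ with a bar. Since $P_kd_{k-1}=\|g_{k-1}\|\bar We$, we have

$$\frac{y_{k-1}}{\|g_{k-1}\|}=\bar av+\bar We-r,\qquad r=\bar\tau P_k\bar e,\qquad \|r\|\le\tfrac14\sqrt{\bar\omega}.$$

Write $v_{k+1}=\xi v+\nu e+\zeta$, where $\zeta\perp v,e$ and $\|\zeta\|^2\le\omega$. With $q=\rho\nu-\tau$,

$$\frac{\alpha d-y}{\|g_k\|}=-\rho\xi v-qe-\rho\zeta+(1-\alpha)(v-\tau e),\qquad \xi\nu=q+\tau\omega+\sigma\nu. \tag{3.5}$$

We have $\bar W-r^Te\ge1/2$. Also $\|y\|^2\ge(1-\xi^2)\|g_k\|^2\ge\nu^2\|g_k\|^2$, so (3.3) and (3.4) give $1-\alpha\le2\sigma$.

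If $q>0$, then $\xi>0$ by (3.5). Dividing the second inequality of (3.2) by $\|g_{k-1}\|\|g_k\|$ then yields

$$0\le\bar\sigma+\bar\rho\rho\sigma-\frac q2+\frac\rho4\sqrt{\bar\omega\omega}+\frac\sigma2.$$

Therefore, whatever the sign of $q$,

$$q\le2\bar\sigma+4\sigma+\tfrac13(\bar\omega+\omega). \tag{3.6}$$

Finally, $\nu W\le\frac12(\nu^2+W^2)\le1-\frac12(1-\tau^2)\omega+\tau\xi\nu$. By (3.5), (3.6) and $3/16<\tau\le1/4$,

$$\begin{aligned}\tau_{k+1}&\le\tau+\tau^2q-\tfrac12\tau(1-3\tau^2)\omega-(\tfrac34-\tau^2)\sigma\\ &\le\tau+\frac{\bar\sigma}8+\frac\sigma4+\frac{\bar\omega+\omega}{48}-\frac\omega{24}-\frac{11\sigma}{16}.\end{aligned}$$

Thus $\Phi_{k+1}\le\Phi_k\le1/4$. □

**Theorem 3.3.** *Under Assumptions (i) and (ii),*

$$f(x_{k+1})\le f(x_k)-\tfrac{15}{32}\alpha_k\|g_k\|^2. \tag{3.7}$$

*Hence the run succeeds if $\sum_k\alpha_k=\infty$. If $f\in\mathcal F_{m,L}$ with $m>0$, then step $k$ multiplies $f-\min f$ by at most $1-\frac{15}{16}m\alpha_k$.*

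*Proof.* We have $g_k^Td_k=-\|g_k\|^2$, and $\|d_k\|^2\le\frac{17}{16}\|g_k\|^2$ by Lemma 3.2. Inserting these in

$$f(x_{k+1})\le f(x_k)+\alpha_kg_k^Td_k+\tfrac L2\alpha_k^2\|d_k\|^2$$

gives (3.7). The other claims follow by summation and from $\|g_k\|^2\ge2m(f(x_k)-\min f)$. □

## 4. NONCONVERGENCE RESULTS

We now work in $\mathbb R^2=\mathbb C$. Write $x=e^{-t+i\varphi}$, so that $t$ increases towards the origin. Give $\tau_k$ a sign by writing $d_k=-(1-i\tau_k)g_k$. For $x_k\ne0$ and $g_k\neq0$, put

$$M_k=\frac{g_k}{x_k},\qquad J_k=\frac{\operatorname{Im}(\bar x_kd_k)}{|g_k|^2}=\operatorname{Im}\frac{1+i\tau_k}{M_k}.$$

Then

$$x_{k+1}/x_k=1-\alpha_kM_k(1-i\tau_k). \tag{4.1}$$

If $g_{k+1}^Tg_k\le0$, then (2.2), (2.3) and $\operatorname{Im}(\bar x_{k+1}d_k)=\operatorname{Im}(\bar x_kd_k)$ give

$$J_{k+1}=J_k-\theta_{k+1}\frac{\operatorname{Im}M_{k+1}}{|M_{k+1}|^2},\qquad \theta_{k+1}=1+\frac{g_{k+1}^Td_k}{|g_k|^2}. \tag{4.2}$$

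On $|x|^2/2$ with a constant step $h>1$, the quantity $J_k=J$ is therefore constant, and $x_{k+1}=z(J)x_k$, where

$$z(J)=1-h+ihJ=e^{-\ell(J)+i\psi(J)},\qquad \tfrac\pi2<\psi(J)<\tfrac{3\pi}2.$$

Powell [11] observed a similar constancy of the angle for FR with exact line search.

The function $\psi$ is injective. If $1<h<2$, then $\ell$ has two simple zeros $\pm J_c$, with $J_c=\sqrt{(2-h)/h}<1$, and is positive between them. If $h>2$, it has no zeros. Thus $J$ decides whether the iterates move inwards or outwards. We shall steer $J$ by adding weak spiral ripples to the quadratic.

**Lemma 4.1.** *Let $h>1$. There are constants $B,C>0$, depending only on $h$, such that the following hold when $\epsilon$ is small, $|\alpha_k-h|\le\epsilon$ and $|M_k-1|\le2\epsilon$.*

*(a) $x_{k+1}\ne0$ and $t_{k+1}\le t_k+B$.*

*(b) If $|J_k|\le10$, then $|t_{k+1}-t_k-\ell(J_k)|\le C\epsilon$ and $|t_{k+1}-t_k|\le B$.*

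*(c) If $t_{k+1}>t_k$, then $|J_k|<2$. If also $|M_{k+1}-1|\le2\epsilon$, then $|J_{k+1}-J_k|\le C\epsilon$.*

*Proof.* The number $x_{k+1}/g_k=1/M_k-\alpha_k+i\alpha_k\tau_k$ has real part at most $-(h-1)/2$. This gives (a).

If $|J_k|\le10$, then $\tau_k=J_k+O(\epsilon)$ and $x_{k+1}/x_k=z(J_k)+O(\epsilon)$. This gives (b).

In (c), equation (4.1) yields $\alpha_k|M_k||1-i\tau_k|<2$, so $|J_k|<2/(\alpha_k|M_k|^2)\le2$. Under the second hypothesis, $g_{k+1}/g_k=z(J_k)+O(\epsilon)$ has negative real part, and (4.2) applies. □

Fix $h>1$ with $h\ne2$. A *corridor* is a pair of nonconstant affine functions $b_-<b_+$ on $[0,1]$ such that neither $\ell\circ b_-$ nor $\ell\circ b_+$ vanishes at $0$ or $1$. For an integer $\nu$ and a real number $\kappa$, put

$$\Omega(J)=\kappa\ell(J)+\nu\psi(J).$$

**Lemma 4.2.** *For each corridor there is $\nu_0$ with the following property. For all large $K$ and all $s\in[0,1]$, there are $1\le\nu\le\nu_0$ and $K/100\le|\kappa|\le K$ such that*

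$$\sin\Omega(b_-(s))\ge\tfrac1{25},\qquad \sin\Omega(b_+(s))\le-\tfrac1{25}.$$

*Proof.* Put $\Omega_\pm=\Omega(b_\pm(s))$, $u=\sin\Omega_-$, $v=-\sin\Omega_+$ and $X=u(1+u)v(1+v)$. Expanding gives

$$X=\tfrac14-\tfrac12\cos(\Omega_--\Omega_+)-\tfrac14\cos2\Omega_--\tfrac14\cos2\Omega_++R.$$

Here $R$ is a fixed linear combination of sines and cosines of integer combinations of $\Omega_\pm$, and all its cosines have positive coefficients.

Take $\nu$ uniform on $\{1,\dots,\nu_1\}$. Independently, take $\kappa$ with density $(1-|\kappa|/K)/K$ on $[-K,K]$. The mean of $e^{i(\kappa l+\nu\gamma)}$ is

$$\left(\frac{\sin(Kl/2)}{Kl/2}\right)^2\cdot\frac1{\nu_1}\sum_{\nu=1}^{\nu_1}e^{i\nu\gamma}.$$

The first factor lies in $[0,1]$. As $K\to\infty$, it tends to $0$ locally uniformly in $l\neq0$. The second factor is continuous in $\gamma$. As $\nu_1\to\infty$, it tends to $1$ if $\gamma\in2\pi\mathbb Z$ and to $0$ otherwise.

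We have $\psi(b_-(s))-\psi(b_+(s))\notin2\pi\mathbb Z$. Moreover $2\psi(J)\in2\pi\mathbb Z$ only for $J=0$, and $\ell(0)\ne0$. So for each $s_0$ we can choose first $\nu_1$, and then a neighborhood of $s_0$, on which the mean of $X$ is at least $0.24$ for all large $K$. Compactness of $[0,1]$ gives a common bound $\nu_0$ for $\nu_1$ and a common lower bound for $K$.

Now $X\le4$, and the event $|\kappa|<K/100$ has probability at most $0.02$. Hence $X\ge0.16$ for some admissible pair $(\nu,\kappa)$. Both $u(1+u)$ and $v(1+v)$ lie in $[-\frac14,2]$, so both are at least $0.08$. It follows that $u,v\ge0.04$. □

The next lemma is the main step. It says that every corridor can be made almost invariant, in a way that survives perturbation.

**Lemma 4.3.** *Fix a corridor and $\epsilon>0$. There are $T\ge1/\epsilon$, $\delta\in(0,\epsilon)$ and $F\in C^\infty(\mathbb R^2)$ with the following properties.*

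*(a) $\|\nabla^2F-I\|\le\epsilon$, and $F=|x|^2/2$ outside the annulus $\mathcal A=\{0\le t\le T\}$.*

*(b) Suppose that $|\nabla f(x)-\nabla F(x)|\le\delta|x|$ on $\mathcal A$. Let $x_p,\dots,x_q\in\mathcal A$ be consecutive iterates of a run on $f$, with steps within $\delta$ of $h$. If*

$$b_-(t_p/T)\le J_p\le b_+(t_p/T), \tag{4.3}$$

*then $b_-(t_q/T)-\epsilon\le J_q\le b_+(t_q/T)+\epsilon$.*

*Proof.* Let $\mathcal I$ be a compact interval whose interior contains all values of $b_\pm$. We shall choose a small $\eta>0$, then a large integer $N$, and then a large $K$. The positive constants $C$ and $c_j$ are independent of all three. Constants in $O(\cdot)$ may depend on $\eta$ and $N$, but not on $K$.

*The function.* We have $|\Omega'|\le CK$ on $\mathcal I$. So there is $c_0$ such that the pair given by Lemma 4.2 for $s$ satisfies

$$\mp\sin\Omega(J)\ge\tfrac1{50}\qquad\text{whenever }|J-b_\pm(s)|\le c_0/K. \tag{4.4}$$

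The zeros of $\ell\circ b_\pm$ are finitely many, simple and interior. We can therefore choose a partition $0=s_0<s_1<\dots<s_r=1$ such that each piece has length at least $c_1/K$, both $b_\pm$ vary by at most $c_0/(2K)$ on each piece, and

$$|\ell(b_\pm(s_j))|\ge c_2/K\qquad(0\le j\le r). \tag{4.5}$$

Put $T=K^3$ and $\delta=K^{-3}$. On the *cell* $s_{j-1}T\le t\le s_jT$, take the pair $(\nu,\kappa)$ belonging to $s_j$ and define

$$F=|x|^2\left(\tfrac12+G\right),\qquad G=\eta\kappa^{-2}\chi(t)\cos\phi,\qquad \phi=\kappa t+\nu\varphi.$$

The smooth cutoff $\chi$ takes values in $[0,1]$, vanishes near the ends of the cell, and satisfies $|\chi'|\le CK$ and $|\chi''|\le CK^2$. It equals $1$ on the *core* of the cell, where $t$ is at distance at least $1/K$ from both ends. The derivatives of $G$ in $(t,\varphi)$ of order at most two are bounded by $C\eta$. Hence (a) holds for small $\eta$.

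*One step.* Since $\nabla F(x)/x=1+2G-G_t+iG_\varphi$, the quotient $M=\nabla f(x)/x$ satisfies

$$|\operatorname{Re}M-1|\le C\eta/K,\qquad |\operatorname{Im}M|\le CK^{-2}\qquad\text{on }\mathcal A. \tag{4.6}$$

On a core, more precisely,

$$\operatorname{Re}M=1+\frac\eta\kappa\sin\phi+O(K^{-2}),\qquad \operatorname{Im}M=-\frac{\nu\eta}{\kappa^2}\sin\phi+O(K^{-3}). \tag{4.7}$$

Let $x_k,x_{k+1}\in\mathcal A$ and $J_k\in\mathcal I$, and put $\mu=\operatorname{Re}M_k$. Then $\tau_k=\mu J_k+O(K^{-2})$, so

$$x_{k+1}/x_k=1-h\mu+ih\mu^2J_k+O(K^{-2}).$$

Taking logarithms gives

$$t_{k+1}-t_k=\ell(J_k)-A(J_k)(\mu-1)+O(K^{-2}),\qquad \varphi_{k+1}-\varphi_k=\psi(J_k)+O(K^{-1}), \tag{4.8}$$

where angles are taken modulo $2\pi$ and

$$A(J)=\frac{h(h-1)+2h^2J^2}{(h-1)^2+h^2J^2}\in[1,C].$$

Also $g_{k+1}/g_k=z(J_k)+O(K^{-1})$ has negative real part. So (4.2) applies, with $\theta_{k+1}=h(1+J_k^2)+O(K^{-1})$. In particular,

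$$|J_{k+1}-J_k|\le CK^{-2}. \tag{4.9}$$

*Drift in a core.* Suppose that $x_k,\dots,x_{k+l}$ lie in one core, where $l\le N$, and that their values of $J$ lie in $\mathcal I$. Put $\Omega=\Omega(J_k)$ and $a=\eta A(J_k)$, and assume that $\sin\Omega\ge1/50$. By (4.7)–(4.9),

$$\phi_{j+1}=\phi_j+\Omega-a\sin\phi_j+O(K^{-1})\qquad(k\le j<k+l).$$

This is a perturbation of Arnold's circle map [1], and we average it to second order. For large $K$,

$$\left|e^{-i\Omega}e^{i\phi_{j+1}}-e^{i\phi_j}-\tfrac a2(1-e^{2i\phi_j})\right|\le C\eta^2,\qquad \left|e^{-2i\Omega}e^{2i\phi_{j+1}}-e^{2i\phi_j}\right|\le C\eta.$$

Let $Z_1=\sum e^{i\phi_j}$ and $Z_2=\sum e^{2i\phi_j}$, with sums over $k\le j<k+l$. Summation gives

$$\left|(e^{-i\Omega}-1)Z_1-\tfrac a2(l-Z_2)\right|\le2+Cl\eta^2,\qquad |Z_2|\le C(1+l\eta).$$

Moreover

$$\operatorname{Im}\frac1{e^{-i\Omega}-1}=\frac{\sin\Omega}{2(1-\cos\Omega)}\ge\frac1{200}.$$

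Hence $\sum\sin\phi_j\ge l\eta/400-C(1+l\eta^2)$. Shifting the summation index by one changes the sum by at most $2$. For small $\eta$, (4.2) and (4.7) now give

$$J_{k+l}-J_k\ge K^{-2}(c_3\eta^2l-C). \tag{4.10}$$

If instead $\sin\Omega\le-1/50$, the same lower bound holds for $J_k-J_{k+l}$.

*Invariance.* Put $V_k=J_k-b_-(t_k/T)$. We claim that

$$x_k,\dots,x_{k+N}\in\mathcal A\ \text{ and }\ 0\le V_k\le K^{-3/2}\quad\Longrightarrow\quad V_{k+N}>V_k. \tag{4.11}$$

During these steps $J$ changes by $O(K^{-2})$ and $t$ by $O(1)$. Thus $|V_j|\le2K^{-3/2}$ throughout. By (4.4), each iterate satisfies $\sin\Omega(J_j)\ge1/50$ for its own cell. If all the iterates lie in one core, (4.10) applies directly.

Otherwise their values of $t$ all lie within $O(1)$ of one end point $s_iT$, while every cell has length at least $c_1K^2$. Then $J_j=b_-(s_i)+O(K^{-3/2})$. For small $\eta$, (4.5), (4.6) and (4.8) show that the increments of $t$ have constant sign and modulus at least $c_2/(2K)$. So at most $C$ iterates lie outside the cores. The others form at most two stretches to which (4.10) applies. We use (4.9) for the remaining steps.

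In both cases,

$$J_{k+N}-J_k\ge K^{-2}(c_3\eta^2N-C)\ge K^{-2}$$

once $N$ is large. Since $b_-(t/T)$ changes only by $O(K^{-3})$, (4.11) follows.

If $V_k>K^{-3/2}$, then $V_{k+N}>0$ by (4.9). The same arguments apply to $b_+(t_k/T)-J_k$. By induction, both quantities are nonnegative at the indices $p,p+N,p+2N,\dots$ up to $q$, and are at least $-O(K^{-2})$ at all other indices up to $q$. In particular $J_k$ stays in $\mathcal I$, and (b) follows. □

Under the hypothesis of (b) we have $|M-1|\le2\epsilon$ on $\mathcal A$, so Lemma 4.1 is available there.

Now fix $0<m<L$, and let $\mathcal F$ be the class $\mathcal F_{m,L}$ on $\mathbb R^2$ with the topology of locally uniform convergence. This space is completely metrizable, so its residual subsets are dense. Convergence in $\mathcal F$ implies locally uniform convergence of gradients and convergence of the minimizers $x_f$.

**Lemma 4.4.** *Let $m<\lambda<L$. The functions that equal a constant plus $\frac\lambda2|x-x_f|^2$ near $x_f$ are dense in $\mathcal F$.*

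*Proof.* By mollifying and taking a convex combination with $\frac\lambda2|x|^2$, we may assume that $f$ is smooth and that its Hessian eigenvalues lie in a compact subset of $(m,L)$. Normalize so that $x_f=0$ and $f(0)=0$.

Put $u=\frac\lambda2|x|^2-f$. Then $|u|\le C|x|^2$ and $|\nabla u|\le C|x|$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The Hessian of $f+\zeta(t/R)u$ is a convex combination of $\nabla^2f$ and $\lambda I$, plus $O(1/R)$. This function therefore belongs to $\mathcal F$ for large $R$, and it tends to $f$ as $R\to\infty$. □

To *insert* $F$ into such a function means to replace $\frac\lambda2|x-x_f|^2$ by $\lambda r^2F((x-x_f)/r)$, where $r$ is small. We always take $\epsilon$ so small that $m<\lambda(1-\epsilon)$ and $\lambda(1+\epsilon)<L$. The new function then belongs to $\mathcal F$, and it tends to the old one as $r\to0$.

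After an insertion we use the coordinate $(x-x_f)/r$, subtract the constant, and divide all functions by $\lambda r^2$. A run with step $\alpha$ then becomes a run with step $\lambda\alpha$.

**Theorem 4.5.** *Let $0<m<L$.*

*(a) For every compact $I\subset(1/m,\infty)$ and every $R>0$, there is an open dense set of $f\in\mathcal F$ on which every run with a constant step $\alpha\in I$ and $|x_0-x_f|\ge R$ fails.*

*(b) There is a residual set of $f\in\mathcal F$ on which every run with a constant step $\alpha>1/m$ and $x_0\ne x_f$ fails.*

*Proof.* Part (b) follows from (a) by taking a countable intersection. For (a), by compactness it suffices to treat a neighborhood of one step $\alpha_*>1/m$.

For any $f\in\mathcal F$, the identity $g_k^Td_k=-|g_k|^2$ gives

$$\frac{g_k^T(x_{k+1}-x_f)}{|g_k|}\le|x_k-x_f|-\alpha|g_k|\le-(\alpha m-1)|x_k-x_f|.$$

So there is $\gamma\in(0,1)$ such that, for all $\alpha$ near $\alpha_*$,

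$$|x_{k+1}-x_f|\ge\gamma|x_k-x_f|. \tag{4.12}$$

Put $B_1=\log(2/\gamma)$. Choose $\lambda\in(m,L)$ with $h=\lambda\alpha_*\ne2$. Apply Lemma 4.3 to the corridor

$$b_\pm(s)=\pm3+6s,$$

with $\epsilon$ small and $(6B_1+1)\epsilon<1$. Consider only steps that satisfy (4.12) and $|\lambda\alpha-h|\le\delta$.

By Lemma 4.4, the functions obtained by inserting $F$ with $r<R/2$ are dense. It suffices to show that every $f$ close enough to one of them has the required property. In the scaled coordinates, such an $f$ satisfies the hypothesis of Lemma 4.3(b), and $|x_f|\le\gamma e^{-T}/4$. By (4.12), $t_{k+1}\le t_k+B_1$ whenever $t_k\le T$. The starting points in question have $t_0<0$.

Suppose that $q+1$ is the first index with $t_{q+1}>T$. Let $p\le q$ be the last index with $t_p\le B_1$. Then $x_p,\dots,x_q\in\mathcal A$ and $t_q>T-B_1$. Steps $p$ and $q$ both move inwards, so $|J_p|<2$ and $|J_q|<2$ by Lemma 4.1(c). Hence (4.3) holds, and Lemma 4.3 gives

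$$J_q\ge3-6B_1\epsilon-\epsilon>2.$$

This is a contradiction. Thus $|x_k|\ge e^{-T}$ for all $k$, and strong convexity keeps $|g_k|$ away from zero. □

Convolution with a Gaussian preserves $\mathcal F$. The open set in (a) therefore contains real analytic functions.

For $1/L<\alpha\le1/m$, inequality (4.12) is no longer available, and a run may jump over the annulus. The next proof deals with this by trapping the run inside an annulus.

**Theorem 4.6.** *Let $0<m<L$ and $\alpha>1/L$. The set $\mathcal S$ of pairs $(f,x_0)$ whose run with constant step $\alpha$ succeeds is nowhere dense in $\mathcal F\times\mathbb R^2$.*

*Proof.* For $\alpha>1/m$ this follows from Theorem 4.5(a). Otherwise choose $\lambda\in(m,L)$ with $h=\lambda\alpha\in(1,2)$. Suppose that $\mathcal S$ is dense in a nonempty open set $U$. Throughout, $\epsilon$ is small in terms of $h,m,\lambda$ and $L$.

*Step 1: $U$ contains a pair whose run eventually spirals towards the minimizer on an exact quadratic of curvature $\lambda$, with $|J_k|\le\frac34J_c$.*

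Put $w=J_c/4$, and apply Lemma 4.3 to the narrowing corridor

$$b_\pm(s)=\pm\bigl(3-(3-w)s\bigr).$$

Let $D$ be a large constant. By Lemma 4.4 and an insertion, there is $(f,x_0)\in U$ such that, in scaled coordinates, $f=F$ on $|x|\le D$ and $|x_0|>D$. Choose $(f_j,x_0^j)\in\mathcal S$ tending to $(f,x_0)$. After translating these pairs slightly, we may assume that none of their iterates is $0$.

We first restore the exact quadratic near $0$. Put $r_0=e^{-T}$, and fix $r'<r_0$. Prescribe the values and gradients of $F$ on $|x|\le r'$, and those of $f_j$ on $r_0\le|x|\le1$. The Hessian of $F$ lies strictly within the scaled class bounds, so $F$ satisfies (3.1) strictly at distinct points. By compactness, the prescribed data satisfy (3.1) for large $j$.

Take an interpolant from Lemma 3.1 on the unit disc, and continue it by $f_j$ outside. The result is in the class, because the two pieces agree on an annulus and convexity is a local property. Letting $r'$ increase slowly with $j$, we obtain functions $\tilde f_j\to f$ in the class with

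$$\tilde f_j=f_j\ \text{ on }|x|\ge r_0,\qquad \tilde f_j=|x|^2/2\ \text{ on }|x|\le r_j,\qquad r_j\to r_0.$$

Fix a large $j$. Then $(\tilde f_j,x_0^j)\in U$, and $|\nabla\tilde f_j-\nabla F|\le\delta|x|$ on the whole disc $|x|\le D$. Consider the run on $\tilde f_j$. Its iterates agree with those for $f_j$ up to and including the first iterate $x_{q+1}$ in $|x|<r_0$. Such an iterate exists because the run on $f_j$ succeeds.

Let $p\le q$ be the last index with $t_p\le B$. There are two cases.

- If $|x_p|\le D$, Lemma 4.1(a),(c) gives $x_p\in\mathcal A$ and $|J_p|<2$. So (4.3) holds at $p$.
- If $|x_p|>D$, then $|g_{p+1}|\le2$, $|d_p|\le2|x_p|$ and $|g_p|\ge(m/\lambda)|x_p|$. By (2.3), $|\tau_{p+1}|\le4\lambda^2/(m^2D)$. Hence $|J_{p+1}|\le w$ for large $D$. So either $p=q$ and $|J_{q+1}|\le w$, or (4.3) holds at $p+1$.

Whenever (4.3) holds, Lemmas 4.3 and 4.1(a) give $|J_q|\le w+(3B+1)\epsilon$. With Lemma 4.1(c), we obtain $|J_{q+1}|\le J_c/2$ in every case.

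By Lemma 4.1(b),(c), the next step shrinks $|x|$ by a factor bounded away from $1$ independently of $j$, and $|J_{q+2}|\le\frac34J_c$. Thus $|x_{q+2}|\le r_j$ for large $j$. From then on $J$ is constant and $x_{k+1}=z(J)x_k$, as required.

*Step 2: $U$ contains a nonempty open set of failing pairs.*

Apply Lemma 4.3 to the corridor

$$b_\pm(s)=\pm\tfrac78J_c+6s.$$

Insert the new function $F$ into the function from Step 1. Take $r$ so small that the pair remains in $U$ and that the spiral phase begins outside the new unit disc.

Let $x_p$ be the first iterate with $t_p>0$. By Lemma 4.1, $t_p\le B$ and $|J_p|\le\frac34J_c+C\epsilon$. Thus $x_p$ is interior to $\mathcal A$ and (4.3) holds strictly.

Finitely many iterations depend continuously on the pair as long as no gradient vanishes. Hence every nearby pair also has $x_p\in\mathcal A$ and satisfies (4.3). Its function satisfies the hypothesis of Lemma 4.3(b), and its minimizer lies in $|x|<e^{-T}/2$.

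We show that the run of such a pair never leaves $\mathcal A$ after time $p$. Suppose that $x_p,\dots,x_q\in\mathcal A$. Then $|J_q|\le10$ by Lemma 4.3, so $|t_{q+1}-t_q|\le B$.

- An outward exit requires $t_q<B$. But then $|J_q|\le\frac78J_c+(6B+1)\epsilon$, and Lemma 4.1(b) gives $t_{q+1}>t_q$.
- An inward exit requires $t_q>T-B$. But then $J_q>2$, and Lemma 4.1(c) gives $t_{q+1}\le t_q$.

Hence $x_{q+1}\in\mathcal A$. All these runs fail, which contradicts the density of $\mathcal S$ in $U$. □

**Corollary 4.7.** *Let $n\ge2$ and $0<m<L$. Algorithm 2.1 with a constant step $\alpha>0$ succeeds for every $f\in\mathcal F_{m,L}$ on $\mathbb R^n$ and every $x_0$ if and only if $\alpha\le1/L$.*

*Proof.* Sufficiency is Theorem 3.3. For necessity, take a failing planar pair from Theorem 4.6. Add $\frac m2\|x'\|^2$ in the remaining variables $x'$, and start from $x'=0$. □

## 5. CONCLUSION

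On smooth strongly convex functions of at least two variables, the hybrid method of [7] tolerates exactly the constant steps in $(0,1/L]$, while steepest descent tolerates those in $(0,2/L)$ [10]. In the plane, the successful pairs become nowhere dense as soon as the step exceeds $1/L$. Once it exceeds $1/m$, a generic function defeats every nonoptimal starting point.

Section 4 uses only property (2.3), together with continuity and scale invariance of the coefficient. Theorems 4.5 and 4.6 therefore also hold for the coefficients of [5, 13] with the direction (2.2), and for the modified FR method of [14].

These results do not contradict the convergence proof of [7] under the Wolfe conditions. Our topology does not give convergence of Hessians, and the obstructing annuli can be extremely small, so we make no claim about how often failure appears at practical tolerances. We leave open the exact threshold for nonconvex functions and the question of genericity in dimensions above two.
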